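\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\easy}{\mathrm{easy}}

\title{\bf The Price of an Imperfect Judge:\\ Ensemble Selection from Noisy Binary and Pairwise Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensembles of AI systems are often chosen with the help of a judge that makes mistakes, and that repeats them when asked again. We determine how well one can then choose $k$ out of $m$ experts so that at least one is truly correct on a random task. With a perfect judge, polynomially many queries give a near-optimal ensemble. We show that any fixed false-positive rate destroys this guarantee, even when errors are independent and their rates are known. For binary feedback we obtain the whole trade-off: with $Q\ge\mathrm{poly}(m)$ queries, the best approximation ratio of a committee of size $s\ge k$ against the optimum of size $k$ is
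\[
\Theta\left(1+\frac{(\nu k^2/s)^{1/3}}{\log Q}\right),
\]
where $\nu$ is of the order of the false-positive rate. On a polynomial budget, one must therefore lose a factor of about $k^{1/3}$ with $k$ experts, and needs about $k^2$ experts to lose only a constant. For pairwise feedback from a Plackett-Luce judge, the best ratio is $\sqrt k$ up to logarithmic factors, and additional seats do not help. Comparisons are thus polynomially weaker than pass/fail grades from the same judge, although both give near-optimal ensembles when the judge is perfect. Our lower bounds are information-theoretic, and both exponents are attained in polynomial time.
\end{abstract}

\section{Introduction}

An organization that can afford to run only a few AI systems wants those systems to fail on different tasks. \citet{neoh2026} formalize this as a committee election. Tasks are drawn from an unknown distribution, each expert solves some of them, and the \emph{coverage} of a committee is the probability that one of its members solves a random task. They show that polynomially many correctness queries find a near-optimal committee. They also show that queries can be saved by testing new candidates on the tasks that the current committee misses.

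These results assume that the grader is always right. In practice the grader may be a language model, a reward model or an incomplete test suite. It accepts some wrong answers, and an answer that fools it once will fool it again. Independent errors of this kind do little harm to a leaderboard, since they average out over tasks. Ensemble selection is more delicate, because it depends on which experts fail \emph{together}. At a false-positive rate $\alpha$, a committee with many more than $1/\alpha$ members appears to solve almost every task, and its failures can no longer be seen.

\medskip\noindent
\textbf{Our approach and contributions.}
We keep the sampled tasks, the two query types and the coverage objective of Neoh et al., and let all feedback pass through a judge. The judge gives each output one noisy score. Binary feedback is a pass/fail score, and pairwise feedback compares two scores. Committees are evaluated by their \emph{true} coverage in both cases. We ask three research questions (RQ).
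\begin{itemize}
\item[\textbf{RQ1.}] How much coverage is lost to the judge's errors, if computation is free?
\item[\textbf{RQ2.}] How much can be recovered with more queries or a larger committee?
\item[\textbf{RQ3.}] Is it better to ask a given judge for grades or for comparisons?
\end{itemize}

In Section~\ref{sec:binary}, we answer the first two questions for binary feedback, up to constant factors in the ratio. For a fixed judge with false positives and a committee of size $k$, the optimal ratio with $Q$ queries is $\Theta(1+k^{1/3}/\log Q)$. Our algorithm builds an oversized pool of experts and keeps a random part of it. The matching lower bound holds even if the algorithm sees every expert's raw score on every sampled task.

In Section~\ref{sec:pairwise}, we turn to comparisons. If the judge is perfect, they identify a committee of near-optimal coverage without any correctness labels. Under Plackett-Luce noise the optimal ratio becomes $\widetilde\Theta(\sqrt k)$, and we attain it with a semidefinite program. Table~\ref{tab:results} summarizes the results.

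\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Binary feedback & Pairwise feedback\\
\midrule
Ratio, perfect judge & $1$ \citep{neoh2026} & $1$\\
Ratio, imperfect judge & $\Theta(k^{1/3}/\log k)$ & $\widetilde\Theta(k^{1/2})$\\
Seats for a constant ratio, imperfect judge & $\Theta(k^2/\log^3k)$ & $\Theta(m)$\\
\bottomrule
\end{tabular}
\caption{Optimal guarantees, up to additive error $1/m$, when $m$ is a sufficiently large polynomial in $k$ and the query budget is a sufficiently large polynomial in $m$. The imperfect judge is any fixed Plackett-Luce judge. For binary feedback its scores are thresholded.}
\label{tab:results}
\end{table}

\section{Related Work}

\textbf{Committee selection from noisy feedback.}
Coverage is the approval Chamberlin-Courant objective. With exact data, greedy attains a $1-1/e$ fraction of the optimum \citep{nwf1978}, and doing better is NP-hard \citep{feige1998}. Besides \citet{neoh2026}, the closest model is that of \citet{lindeboom2026}, who maximize coverage from inaccurate ballots. Their errors are redrawn whenever a query is repeated, so repetition restores the greedy guarantee. Our errors persist. \citet{caragiannis2020} study when voting rules recover a ground-truth committee from noisy ballots, whereas we allow an arbitrary distribution of true ballots.

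\medskip\noindent
\textbf{Submodular maximization under noise.}
\citet{hassidim2017} show that nearly $1-1/e$ remains attainable for large $k$ when each set has its own independent, persistent error. In our model the errors sit on task-expert pairs, and the answer is very different. Polynomial losses are known for adversarially perturbed value oracles \citep{horel2016}. Giving extra weight to multiply covered elements, as our binary algorithm does, is familiar from non-oblivious local search \citep{filmus2012}.

\medskip\noindent
\textbf{Population recovery.}
Estimating the coverage of one fixed committee from noisy grades is an instance of population recovery. \citet{de2017} and \citet{polyanskiy2017} prove that, for a fixed flip probability, estimating the mass of one $k$-bit string to small constant error takes $\exp(\Theta(k^{1/3}))$ samples. Erasures cost only polynomially many samples \citep{moitra2013}. We borrow from this work the use of moment matching and complex analysis. Its theorems do not determine an approximation ratio for selection, since a selector need not evaluate its committee and can hedge among committees that it cannot tell apart. Our upper bound uses such hedging, and our lower bound has to defeat it. Chebyshev polynomials were applied to unions of sets by \citet{linial1990}, and weights supported on the squares appear in the dual polynomial of \citet{spalek2008}.

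\medskip\noindent
\textbf{LLM judges and robust estimation.}
\citet{stroebl2024} show that false positives limit the benefit of resampling at deployment. We study the earlier stage at which the ensemble is chosen. Several empirical studies favor pairwise over pointwise judging \citep{anand2026,landesberg2026}. We hold the judge's underlying scores fixed and ask what a comparison discards. Our pairwise algorithm adapts ideas from robust sparse mean estimation \citep{balakrishnan2017} and uses the relaxation of \citet{daspremont2007}.

\section{Preliminaries}

Let $C=[m]$ be the set of experts. We identify a task with its profile $u\in\{0,1\}^m$, where $u_c=1$ means that $c$ solves it. Tasks are drawn independently from an unknown distribution $D$. For $S\subseteq C$, put
\[
N_S:=\sum_{c\in S}u_c,\qquad v(S):=\Pr_{u\sim D}[N_S\ge1],\qquad \OPT_k:=\max_{|S|=k}v(S).
\]
An algorithm has \emph{ratio $R$ with slack $\eps$} if its output satisfies $\E\,v(\widehat S)\ge\OPT_k/R-\eps$ for every $D$. It may use $s$ seats, where $k\le s\le m$, and $s=k$ unless stated otherwise. Logarithms are natural, and $\E[Y;\mathcal E]$ means $\E[Y\mathbf 1_{\mathcal E}]$.

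A \emph{judge} is a pair of distinct distributions $(F_0,F_1)$. Given $u$, it draws independent scores $Z_c\sim F_{u_c}$. Its \emph{noise level} is $\nu:=1/\chi^2(F_1\|F_0)$, where $\chi^2(F_1\|F_0)=\int(dF_1/dF_0-1)^2\,dF_0$. We set $\nu=0$ if the divergence is infinite.

\medskip\noindent
\textbf{Binary feedback.}
The scores lie in $\{0,1\}$, and a query reveals one of them. The false-positive rate $\alpha:=F_0(\{1\})$ and the false-negative rate $\beta:=F_1(\{0\})$ are known, and the \emph{gap} $g:=1-\alpha-\beta$ is positive. Here $\nu=\alpha(1-\alpha)/g^2$, which is $\Theta(\alpha)$ when $g$ is bounded away from zero.

\medskip\noindent
\textbf{Pairwise feedback.}
The scores are real, $F_0$ and $F_1$ have no atoms, and a query reveals whether $Z_a>Z_b$. Each task thus induces a strict ranking. The judge's \emph{advantage} is $\gamma:=\E\sgn(Z-Z')$ for independent $Z\sim F_1$ and $Z'\sim F_0$. The judge is \emph{perfect} if $\gamma=1$. The \emph{Plackett-Luce judge} of strength $\lambda>1$ has distribution functions $F_0(t)=t$ and $F_1(t)=t^\lambda$ on $[0,1]$. Its rankings follow the Plackett-Luce model with weight $\lambda$ on correct outputs and weight $1$ on wrong ones, and $\gamma=(\lambda-1)/(\lambda+1)$. Thresholding its scores at $1/2$ gives a binary judge with $\alpha=1/2$ and $\beta=2^{-\lambda}$.

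\medskip\noindent
\textbf{Query access.}
Queries may be adaptive and may return to earlier tasks. The scores on a task are drawn once, and nothing about a task is visible except through queries. An algorithm with $Q$ queries touches at most $Q$ tasks, so our lower bounds on tasks are also lower bounds on queries.

\section{Binary Feedback}\label{sec:binary}

The results of this section depend on $\nu$, $k$ and $s$ through the single quantity
\[
\Gamma:=(\nu k^2/s)^{1/3}.
\]
Proofs are in Appendix~\ref{app:binary}.

\subsection{Baseline: Soft Failure Conditioning}

The marginal coverage of $c$ over a committee $B$ is $\E[u_c\mathbf 1\{N_B=0\}]$. The indicator is expensive to estimate from noisy grades. We replace it by a weight that equals one on failures and decays once $N_B$ exceeds a resolution $\tau$.

\begin{lemma}\label{lem:kernel}
Let $\tau>0$ and $n\ge1$, and let $d\ge\max\{(\nu n/\tau^2)^{1/3},\,2/(g^2\tau)\}$ be an integer. There is an explicit function $\psi:\mathbb Z_{\ge0}\to[0,1]$ with $\psi(0)=1$ and $\psi(N)\le(\tau/N)^2$ for $N\ge1$, such that the following holds. For every $B$ with $|B|\le n$, a statistic $\Psi_B$ of the grades of $B$ on one task, computable in $\mathrm{poly}(n,d)$ arithmetic operations, satisfies
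\[
\E[\Psi_B\mid u]=\psi(N_B)\qquad\text{and}\qquad\E[\Psi_B^2\mid u]\le e^{13d}.
\]
\end{lemma}

A polynomial budget allows only logarithmic $d$, and hence a resolution of about $\sqrt{\nu n}$. For a fixed judge, taking $k$ greedy steps with this weight leads to a ratio of about $\sqrt k$.

\subsection{Pooling and Thinning}

We do better by taking more greedy steps than there are seats. Fix an integer $R\ge1$, and put $n:=Rs$ and $\tau:=R^2s/k$. If $m\le n$, return a uniformly random set of $s$ experts. Otherwise take $\psi$ from Lemma~\ref{lem:kernel} and run \textsc{Pool-and-Thin}.
\begin{enumerate}
\item Start from $B_0=\varnothing$. For $i=0,\dots,n-1$, use fresh tasks to estimate $G_i(c):=\E[u_c\psi(N_{B_i})]$ for all $c\notin B_i$. Form $B_{i+1}$ by adding an expert with the largest estimate.
\item Return a uniformly random subset of $B_n$ of size $s$.
\end{enumerate}
Thinning loses a factor $R$ on tasks that the pool solves once, and only a constant on tasks that it solves $R$ times. It therefore profits from the redundancy that the soft weight creates. For $s=k$ the two losses are $R$ and $\tau/R$, where $\tau\approx\sqrt{\nu Rk}$. They balance at $R\approx(\nu k)^{1/3}$.

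\begin{theorem}\label{thm:binary-upper}
For every integer $R\ge1$ and $\eps\in(0,1)$, \textsc{Pool-and-Thin} has ratio $7R$ with slack $\eps$. It uses
\[
\exp\big(13\,\Gamma/R+O(g^{-2})\big)\cdot\mathrm{poly}(m,1/\eps)
\]
queries and arithmetic operations.
\end{theorem}

The exponent $\Gamma/R$ is optimal up to a constant. This remains so for judges with arbitrary scores.

\begin{theorem}\label{thm:binary-lower}
Consider any judge with $0<\nu\le\sqrt k$. Let $R\ge2$ be real, let $m\ge2Rs$, and suppose that $d:=\lfloor\Gamma/(12R)\rfloor\ge1$. Suppose an algorithm sees all scores on at most $e^d/(3R)$ tasks and returns at most $s$ experts. Then there is a task distribution with
\[
\OPT_k\ge1/10\qquad\text{and}\qquad\E\,v(\widehat S)\le2/R.
\]
\end{theorem}

For $s=k$, the hard instance has about $R$ groups of $k$ experts. About a $1/R$ fraction of the tasks are easy, and a typical easy task has about $R$ solvers in each group. The remaining tasks can be solved only by one hidden group. We alter that group's behavior on the easy tasks so as to cancel the evidence of its advantage. This works while the $R^2$ solvers of an easy task are lost in the fluctuation $\sqrt{\nu Rk}$ of the false positives.

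\begin{corollary}\label{cor:tradeoff}
For every $g_0>0$ there is a constant $b$ such that the following holds. For every binary judge with $g\ge g_0$, and all $k\ge g_0^{-4}$, $s\ge k$, $m\ge2ks$ and $Q\ge m^b$, the optimal ratio with $s$ seats, $Q$ queries and slack $1/m$ is
\[
\Theta\left(1+\frac{(\nu k^2/s)^{1/3}}{\log Q}\right).
\]
The implied constants are absolute.
\end{corollary}

A constant ratio is thus attainable exactly when $\alpha k^2=O(s\log^3Q)$. With $k$ seats and a polynomial budget, the false-positive rate must be $O(\log^3m/k)$, while the false-negative rate may be any constant below one.

Theorem~\ref{thm:binary-lower} also applies to a panel of $r$ conditionally independent copies of a judge, whose divergence is $(1+1/\nu)^r-1$. For a fixed binary judge with $\alpha>0$, $k$ seats, and $m$ and $Q$ polynomial in $k$, a constant ratio therefore requires $r=\Omega(\log k)$. A majority vote of $O(\log k)$ copies suffices.

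\section{Pairwise Feedback}\label{sec:pairwise}

\citet{neoh2026} evaluate committees chosen from comparisons by their win rates in the judge's rankings. We ask what the same rankings reveal about true coverage. Proofs are in Appendix~\ref{app:pairwise}.

\subsection{Baseline: A perfect judge}

Even a perfect judge gives the same distribution of rankings when everyone is right as when everyone is wrong. Coverage itself is therefore not identifiable. Differences in coverage are.

\begin{proposition}\label{prop:perfect}
Suppose the judge is perfect. For distinct $a,b\notin S$, let $p_{ab}$ be the probability that $a$ is ranked first and $b$ second within $S\cup\{a,b\}$. Then
\[
v(S\cup\{a\})-v(S\cup\{b\})=(|S|+1)(p_{ab}-p_{ba}).
\]
Consequently, ratio $1$ with slack $\eps$ is attainable with $\mathrm{poly}(m,1/\eps)$ comparisons.
\end{proposition}

\subsection{A semidefinite relaxation for imperfect judges}

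Comparisons do not directly count the experts that pass a task, so Lemma~\ref{lem:kernel} is unavailable. We instead discount tasks on which a small set of experts has unusually extreme ranks. If $m<2k$, return a uniformly random committee. Otherwise, fix any set $B$ of $k$ reference experts. For $c\in C':=C\setminus B$, define the observable
\[
z_c:=\frac1k\sum_{b\in B}\sgn(Z_c-Z_b).
\]
If all experts are wrong, then $V:=\E[zz^\top]$ has diagonal entries $\frac13+\frac2{3k}$ and off-diagonal entries $\frac1{3k}$, for every judge. Put $\delta:=\eps/(2k)$ and $L:=8\log(4m/\delta)$, and let
\[
\mathcal X:=\Big\{X\in\mathbb R^{C'\times C'}:X\succeq0,\ \operatorname{tr}X\le1,\ \textstyle\sum_{c,c'}|X_{cc'}|\le k\Big\}.
\]
Each $X\in\mathcal X$ gives a task the weight $\omega:=\min\{1,\max\{0,L+5-z^\top Xz\}\}$. The algorithm \textsc{Filter-and-Rank} has four steps.
\begin{enumerate}
\item Find $X\in\mathcal X$ whose weight $\omega$ satisfies
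\begin{equation}\label{eq:stationary}
\big\langle\E[\omega zz^\top]-V,\;X'-X\big\rangle\le\delta\qquad\text{for all }X'\in\mathcal X.
\end{equation}
\item Put $r_c:=\sum_{c'}|X_{cc'}|$. Make $k$ independent draws, each giving $c$ with probability $r_c/k$ and nobody with the remaining probability. Pad the result to a committee $B'$ of size $k$.
\item Estimate each $\E[\omega z_c]$ to within $\delta/2$. Let $B''$ consist of the $k$ experts in $C'$ with the largest estimates.
\item Return one of $B,B',B''$ uniformly at random.
\end{enumerate}
The analysis shows that either $B$ and $B'$ already cover many tasks, or the tasks that they cover are too rare to distort the ranking in step~3.

\begin{theorem}\label{thm:pairwise-upper}
For every judge with advantage $\gamma>0$ and every $\eps\in(0,1)$, \textsc{Filter-and-Rank} has ratio $O\big(\gamma^{-2}\sqrt{k\log(2m/\eps)}\big)$ with slack $\eps$. It uses $\mathrm{poly}(m,1/\eps)$ comparisons and time, and needs no knowledge of the judge.
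\end{theorem}

\subsection{Comparisons are weaker than grades}

For Plackett-Luce judges the exponent $1/2$ cannot be improved, even with many more seats.

\begin{theorem}\label{thm:pairwise-lower}
For every $\lambda>1$ there is a constant $K_\lambda$ such that the following holds for $2\le k\le s\le m$ and $T\ge1$. Suppose an algorithm sees the full rankings of the Plackett-Luce judge of strength $\lambda$ on $T$ tasks and returns at most $s$ experts. Then there is a task distribution with
\[
\OPT_k\ge\frac14\qquad\text{and}\qquad\E\,v(\widehat S)\le\frac sm+K_\lambda\frac{\log^2(kT)}{\sqrt k}.
\]
\end{theorem}

The hard instance uses easy tasks that a sizable fraction of all experts solve. Grades would expose these tasks at once, but their rankings can be uniformly random. The number of solvers in a hidden committee fluctuates by nearly $\sqrt k$ on such a task. A fraction of about $1/\sqrt k$ of the tasks is then enough to conceal one additional solver on all the others.

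Together with Corollary~\ref{cor:tradeoff}, this answers RQ3. On a polynomial budget, one pass/fail bit per output gives ratio $\widetilde\Theta(k^{1/3})$, while the same judge's entire ranking gives only $\widetilde\Theta(k^{1/2})$.

\section{Conclusion}

A judge that ranks individual models reliably can be inadequate for choosing an ensemble. For grades we determined the loss up to a constant factor, as a function of the false-positive rate, the number of seats and the query budget. For comparisons we determined its exponent on a polynomial budget.

Our lower bounds already hold for independent errors with a known distribution. Our algorithms rely on that independence, and the binary one also needs the error rates. It remains open whether the exponent $1/3$ is attainable with unknown rates. The exact trade-off between ratio and budget under pairwise feedback is also open.

\appendix

\section{Supplementary Details for Section~\ref{sec:binary}}\label{app:binary}

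\subsection{The upper bound}

\paragraph{Proof of Lemma~\ref{lem:kernel}}
Let $U_j$ be the Chebyshev polynomial of the second kind, so that $U_{d-1}(\cos t)=\sin(dt)/\sin t$. Put $\kappa:=1/(2\tau d^2)$ and
\[
P(x):=x^2\big(U_{d-1}(x)/d\big)^4,\qquad\psi(N):=P(e^{-\kappa N}).
\]
We have $U_{d-1}(1)=d$, and $|U_{d-1}(x)|\le\min\{d,(1-x^2)^{-1/2}\}$ on $[0,1)$. Hence $0\le\psi\le1$ and $\psi(0)=1$, and for $N\ge1$,
\[
\psi(N)\le\frac1{d^4(2\sinh\kappa N)^2}\le\frac1{4d^4\kappa^2N^2}=\frac{\tau^2}{N^2}.
\]
By the recurrence $U_{j+1}=2xU_j-U_{j-1}$, the absolute values of the coefficients of $U_j$ sum to at most $3^j$. Thus $P(x)=\sum_{j\le4d}p_jx^j$ with $\sum_j|p_j|\le81^d$.

Let $\widehat u_c:=(Z_c-\alpha)/g$. Given $u$, these variables are independent and have means $u_c$. The variance is $\nu$ if $u_c=0$, and at most $1/g^2$ if $u_c=1$. Put $t_j:=1-e^{-\kappa j}$ and
\[
\Pi_j:=\prod_{c\in B}(1-t_j\widehat u_c),\qquad\Psi_B:=\sum_{j\le4d}p_j\Pi_j.
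\]
Then $\E[\Pi_j\mid u]=e^{-\kappa jN_B}$, so $\E[\Psi_B\mid u]=\psi(N_B)$.

For $j\le4d$ we have $0\le t_j\le2/(\tau d)\le g^2$. A factor of $\Pi_j$ with $u_c=1$ therefore has second moment at most $(1-t_j)^2+t_j^2/g^2\le1$. A factor with $u_c=0$ has second moment $1+\nu t_j^2$. Hence
\[
\E[\Pi_j^2\mid u]\le\exp\big(4\nu n/(\tau^2d^2)\big)\le e^{4d}.
\]
Minkowski's inequality gives $\E[\Psi_B^2\mid u]\le81^{2d}e^{4d}\le e^{13d}$. \qed

\paragraph{Proof of Theorem~\ref{thm:binary-upper}}
If $m\le n$, every expert is selected with probability at least $1/R$, so $\E\,v(\widehat S)\ge v(C)/R$. Assume now that $m>n$.

\textbf{Step 1: estimation.}
We have $\tau\ge R\ge1$ and $(\nu n/\tau^2)^{1/3}=\Gamma/R$. So Lemma~\ref{lem:kernel} applies with $d=\lceil\max\{\Gamma/R,2/g^2\}\rceil$. For $c\notin B_i$, conditional independence shows that $\widehat u_c\Psi_{B_i}$ has mean $G_i(c)$. Since $|\widehat u_c|\le1/g$, its second moment is at most $e^{13d}/g^2$.

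Put $\xi:=\eps/(2k)$, and average over $\lceil2m^2e^{13d}/(g^2\xi^2\eps)\rceil$ fresh tasks at each step. By Chebyshev's inequality and a union bound, all of the at most $m^2$ estimates are within $\xi$ with probability at least $1-\eps/2$. The cost is as stated. We work on this event.

\textbf{Step 2: the pool.}
Let $\varphi(N):=\sum_{j<N}\psi(j)$. Since $\sum_{j\ge1}\min\{1,\tau^2/j^2\}\le2\tau$ and $\tau\ge R$,
\[
\varphi(N)\le\min\{N,3\tau\}\le3\tau\min\{N/R,1\}.
\]
Put $W:=\E_{u\sim D}\min\{N_{B_n}/R,1\}$. The true gains $G_i$ of the $n$ chosen experts telescope to $\E\,\varphi(N_{B_n})\le3\tau W$. At some step $i$, the chosen gain is therefore at most $3\tau W/n=3RW/k$. Because $\psi\ge0$ and $\psi(0)=1$, every $c\notin B_i$ satisfies
\[
v(B_i\cup\{c\})-v(B_i)\le G_i(c)\le3RW/k+2\xi.
\]
Sum this over an optimal committee, and use submodularity and $v(B_i)\le v(B_n)\le RW$. We obtain $\OPT_k\le4RW+\eps$.

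\textbf{Step 3: thinning.}
A random $s$-subset of the pool avoids $N$ given members with probability at most $(1-s/n)^N\le e^{-N/R}$. Given the pool, the expected coverage is thus at least $(1-1/e)W\ge(\OPT_k-\eps)/(7R)$. Allowing for the failure probability $\eps/2$ gives $\E\,v(\widehat S)\ge\OPT_k/(7R)-\eps$. \qed

\subsection{The lower bound}

Both of our lower bounds use the following extrapolation formula.

\begin{lemma}\label{lem:extrapolate}
For an integer $d\ge1$ and $j\in[d]$, let $w_j:=2(-1)^{j+1}\binom{2d}{d+j}/\binom{2d}{d}$. Then $|w_j|\le2$ and $\sum_jw_j=1$. Let $\bar x>0$ and $x_j:=\bar xj^2/d^2$. Suppose $H$ takes values in a complex Banach space, is analytic near the disc $|x|\le9\bar x$, and has norm at most $M$ on that disc. Then
\[
\Big\|H(0)-\sum_{j=1}^dw_jH(x_j)\Big\|\le5Me^{-2d}.
\]
\end{lemma}

\begin{proof}
The bound $|w_j|\le2$ is immediate. A finite difference of order $2d$ annihilates polynomials of smaller degree, so $\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}j^{2i}=0$ for $0\le i<d$. Hence $\sum_jw_j=1$, and $\sum_jw_jx_j^i=0$ for $1\le i<d$. The Taylor terms of $H$ of degree below $d$ therefore cancel. By Cauchy's estimate, the $i$th Taylor coefficient has norm at most $M(9\bar x)^{-i}$. The remaining terms contribute at most $2dM\sum_{i\ge d}9^{-i}=\frac94dM9^{-d}$. Finally, $d(e^2/9)^d\le2$ for all $d$.
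\end{proof}

\paragraph{Proof of Theorem~\ref{thm:binary-lower}}
Form $G:=\lceil Rs/k\rceil$ disjoint groups $C_1,\dots,C_G$ of $k$ experts each. They contain $Gk\le2Rs$ experts in total. All other experts are always wrong. Put $x_j:=4Rj^2/k$ for $j\in[d]$, and $\bar x:=x_d$. Since $\Gamma^3\le\nu k\le k^{3/2}$, we have $\bar x\le\Gamma^2/(36Rk)<1$.

\textbf{Step 1: two families of task distributions.}
Let $x\in\{0,x_1,\dots,x_d\}$, and draw $Y_1,\dots,Y_G$ independently and uniformly from $[0,1]$. Under $P_x$, each member of $C_i$ is then correct independently with probability $xY_i$. The distribution $P_x^h$ is the same, except that members of $C_h$ are correct with probability
\[
xY_h+\zeta(Y_h)/k,\qquad\text{where }\zeta(y):=\min\{y,1-y\}.
\]
Under $P_0$ nobody is correct, and under $P_0^h$ only members of $C_h$ can be.

For $x=x_j$, the map $y\mapsto xy+\zeta(y)/k$ is an increasing bijection from $[0,1]$ to $[0,x]$ with slopes $x\pm1/k$. The success probability of $C_h$ under $P_x^h$ thus has density $x/(x\pm1/k)$ relative to its law under $P_x$. This density is within $2/(kx)$ of one. Therefore, for every profile $u$,
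\begin{equation}\label{eq:dominate}
|P^h_{x_j}(u)-P_{x_j}(u)|\le a_jP_{x_j}(u),\qquad\text{where }a_j:=\frac1{2Rj^2}.
\end{equation}

\textbf{Step 2: the instances.}
Let $a:=\sum_ja_j\le\pi^2/(12R)<1/2$. Define
\begin{align*}
D_0&:=(1-a)P_0+\sum_ja_jP_{x_j},\\
D_h&:=\Big(\frac12-a\Big)P_0+\frac12P_0^h+\sum_j\Big[a_jP_{x_j}-\frac{w_j}2\big(P^h_{x_j}-P_{x_j}\big)\Big]\qquad(h\in[G]).
\end{align*}
By \eqref{eq:dominate}, the $j$th bracket is a nonnegative measure, and its mass is $a_j$. So $D_h$ is a probability distribution. Write $v_h$ for its coverage function. Since $\zeta(Y_h)$ is uniform on $[0,1/2]$,
\[
v_h(C_h)\ge\frac12\E\big[1-e^{-\zeta(Y_h)}\big]\ge\frac12\Big(\frac14-\frac1{24}\Big)>\frac1{10}.
\]
A union bound gives, for every $S$,
\begin{equation}\label{eq:value}
v_h(S)\le a+\frac{|S\cap C_h|}{8k}.
\end{equation}

\textbf{Step 3: the scores conceal $h$.}
Let $\ell:=dF_1/dF_0$. If the experts are independently correct with probabilities $p_c$, their scores have density $\prod_c\big(1+p_c(\ell(Z_c)-1)\big)$ relative to $F_0^{\otimes m}$. This expression also makes sense for complex $p_c$. Its norm in $L^2(F_0^{\otimes m})$ is $\prod_c(1+|p_c|^2/\nu)^{1/2}$.

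Substitute the probabilities from Step~1 and average over $Y_1,\dots,Y_G$. The score density of $P_x^h-P_x$ is then given by a polynomial $H(x)$ with coefficients in $L^2(F_0^{\otimes m})$. For complex $|x|\le9\bar x$, at most $2Rs$ of the $p_c$ are nonzero, and each has $|p_c|\le10\bar x$. Hence
\[
\|H(x)\|_2\le2\exp\Big(\frac{100Rs\,\bar x^2}\nu\Big)=2\exp\Big(\frac{1600R^3d^4}{\Gamma^3}\Big)\le2e^d,
\]
where the last step uses $12Rd\le\Gamma$. The score density of $D_h-D_0$ is $\frac12\big(H(0)-\sum_jw_jH(x_j)\big)$. By Lemma~\ref{lem:extrapolate}, its $L^2$ norm is at most $5e^{-d}$, and so is its $L^1$ norm. The score laws under $D_h$ and $D_0$ are therefore within total variation distance $3e^{-d}$ on one task. On $e^d/(3R)$ tasks they are within $1/R$.

\textbf{Step 4: averaging.}
The right side of \eqref{eq:value} lies in $[0,1]$. Its expectation thus changes by at most $1/R$ when the algorithm is run on $D_0$ in place of $D_h$. The groups are disjoint, so
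\[
\frac1G\sum_{h=1}^G\E_{D_h}v_h(\widehat S)\le a+\frac s{8kG}+\frac1R\le\Big(\frac{\pi^2}{12}+\frac18+1\Big)\frac1R<\frac2R.
\]
Some $D_h$ is the required distribution. \qed

\paragraph{Proof of Corollary~\ref{cor:tradeoff}}
Apply Theorem~\ref{thm:binary-upper} with $R=\max\{1,\lceil26\Gamma/\log Q\rceil\}$. Then $e^{13\Gamma/R}\le\sqrt Q$, and the other factors in the cost are at most $\sqrt Q$ if $b$ is large enough.

For the lower bound, every ratio is at least $1/2$, as an instance with $\OPT_k=1$ shows. We may therefore assume that $R:=\Gamma/(48\log Q)\ge2$. Then $0<\nu\le g_0^{-2}\le\sqrt k$ and $R\le k$, so $m\ge2Rs$. Also $d=\lfloor4\log Q\rfloor$, so $e^d/(3R)\ge Q$. By Theorem~\ref{thm:binary-lower}, any attainable ratio $R'$ satisfies $1/(10R')\le2/R+1/m\le3/R$. \qed

\section{Supplementary Details for Section~\ref{sec:pairwise}}\label{app:pairwise}

\subsection{A perfect judge}

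\paragraph{Proof of Proposition~\ref{prop:perfect}}
We verify the identity conditionally on $u$. The judge lists the correct experts in uniformly random order, followed by the wrong ones in uniformly random order. If $u_a=u_b$, both sides vanish by symmetry. Suppose that $u_a=1$ and $u_b=0$, so that $b$ is never first. If $N_S\ge1$, then $b$ is never second either, and both sides vanish. If $N_S=0$, then $a$ is first and $b$ is second with probability $1/(|S|+1)$, so both sides equal one. The remaining case is symmetric.

There are at most $m^{k+1}$ triples $(S,a,b)$ with $|S|=k-1$. By Hoeffding's inequality, $\mathrm{poly}(m,1/\eps)$ rankings estimate all their coverage differences to within $\eps/(4k)$, with probability at least $1-\eps/2$. Every committee is at most $k$ swaps from a fixed one. We thus know all coverages to within $\eps/4$, up to a common additive constant. Returning the empirical maximizer proves the claim. \qed

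\subsection{The upper bound}

\paragraph{Proof of Theorem~\ref{thm:pairwise-upper}}
If $m<2k$, a random committee has ratio $2$. Assume now that $m\ge2k$ and $\OPT_k>0$. For $A\subseteq C'$ with $|A|=k$, write $z(A):=\sum_{c\in A}z_c$. Each row of $V$ restricted to $A$ sums to $(2k+1)/(3k)\le1$, so $V_A:=\mathbf 1_A^\top V\mathbf 1_A\le k$. For every $X\in\mathcal X$ we have $0\le z^\top Xz\le k$.

\textbf{Step 1: finding $X$.}
Let $\rho(t):=\int_0^t\min\{1,\max\{0,L+5-y\}\}\,dy$ and $\Phi(X):=\E\,\rho(z^\top Xz)-\langle V,X\rangle$. Then $\nabla\Phi(X)=\E[\omega zz^\top]-V$. We run the Frank-Wolfe method from $X=0$. In each iteration, estimate the gradient entrywise to within $\delta/(16k)$ from fresh tasks. This changes the left side of \eqref{eq:stationary} by at most $\delta/8$. Then use semidefinite programming to find $X'\in\mathcal X$ that maximizes the estimated left side to within $\delta/8$.

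If the estimated value is at most $\delta/2$, then \eqref{eq:stationary} holds and we stop. Otherwise the true value is at least $\delta/4$, and we move to $X+\eta(X'-X)$ with $\eta:=\delta/(4k^2)$. Since $\rho'$ is $1$-Lipschitz, $\Phi$ increases by at least $\eta\delta/4-\eta^2k^2/2=\delta^2/(32k^2)$. As $\Phi(0)=0$ and $\Phi\le k$, there are at most $32k^3/\delta^2$ moves, and we cap the run at this length.

By Hoeffding's inequality, polynomially many tasks make all of the algorithm's estimates accurate with probability at least $1-\eps/2$. We work on this event and fix $X$.

\textbf{Step 2: residual tasks are rarely discounted.}
Put $r(u):=\sum_{c\in C'}r_cu_c$. Call a task \emph{residual} if $N_B=0$ and $r(u)\le1$, and \emph{easy} otherwise. Define
\[
a:=v(B)+\E\min\{r(u),1\}+k\delta,
\]
so that $\Pr[\easy]\le a$.

Fix a residual $u$. Redraw the scores of the correct experts from $F_0$, and call the resulting vector $z^0$. No member of $B$ is correct, so $z^0$ agrees with $z$ on all wrong experts. It has the law of $z$ when everyone is wrong. The rows and columns of $X$ that belong to correct experts have total absolute weight at most $2r(u)$. Hence
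\begin{equation}\label{eq:couple}
z^\top Xz\le(z^0)^\top Xz^0+4r(u).
\end{equation}

Write $z^0=y+e$, where $y_c:=2F_0(Z_c)-1$ is computed from the scores after redrawing. The $y_c$ are independent and uniform on $[-1,1]$. Given $Z_c$, the term $e_c$ is a centered average of $k$ independent signs. We apply Hoeffding's inequality to each $e_c$, and to $\langle f,y\rangle$ for each $f$ in an orthonormal eigenbasis of $X$. With probability at least $1-\delta$, we have $e_c^2\le L/(4k)$ and $\langle f,y\rangle^2\le L/4$ for all $c$ and $f$. The constraints defining $\mathcal X$ then give
\[
(z^0)^\top Xz^0\le2y^\top Xy+2e^\top Xe\le L.
\]
By \eqref{eq:couple}, it follows that
\begin{equation}\label{eq:weight}
\Pr[\omega\ne1\mid u]\le\delta\qquad\text{for every residual }u.
\end{equation}

\textbf{Step 3: a second-moment bound for all committees.}
We always have $\omega z^\top Xz\le L+5$. Using this on easy tasks and \eqref{eq:couple} on residual ones gives $\E[\omega z^\top Xz]\le\langle V,X\rangle+(L+9)a$. Now apply \eqref{eq:stationary} with $X'=\mathbf 1_A\mathbf 1_A^\top/k\in\mathcal X$. Since $\delta\le a$,
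\begin{equation}\label{eq:second-upper}
\E[\omega z(A)^2]\le V_A+k(L+10)a.
\end{equation}

For a lower bound, fix a residual $u$, so that $\E[z_c\mid u]=\gamma u_c$. Given the reference scores, the $z_c$ are independent, and their conditional means are nonincreasing in each reference score. The reference scores are independent, so all covariances among the $z_c$ are nonnegative. Thus $\E[z_cz_{c'}\mid u]\ge\gamma^2u_cu_{c'}$ for all $c,c'$. If $u_c=u_{c'}=0$, this expectation equals $V_{cc'}$. The remaining entries of $V$ within $A\times A$ sum to at most $2N_A$. With \eqref{eq:weight} and $k^2\delta\le ka$, we get
\[
\E[\omega z(A)^2\mid u]\ge V_A-2N_A+\gamma^2N_A^2-ka.
\]
Integrate this over residual tasks, which have probability at least $1-a$, and subtract from \eqref{eq:second-upper}. With $I_A:=\E[N_A;\res]$ and $M:=k(L+12)$, the result is
\begin{equation}\label{eq:key}
\E[\omega z(A)^2;\easy]+\gamma^2\,\E[N_A^2;\res]\le Ma+2I_A.
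\end{equation}

\textbf{Step 4: the ranking in step 3 of the algorithm.}
By \eqref{eq:weight}, $\E[\omega z(A);\res]$ is within $k\delta\le a$ of $\gamma I_A$. By Cauchy-Schwarz and \eqref{eq:key},
\[
\big|\E[\omega z(A);\easy]\big|\le\sqrt{a(Ma+2I_A)}\le a\sqrt M+\frac{\gamma I_A}2+\frac a\gamma.
\]
Since $\sqrt M\ge2$ and $\gamma\le1$, every $A$ satisfies
\begin{equation}\label{eq:linear}
\frac{\gamma I_A}2-\frac{2a\sqrt M}\gamma\le\E[\omega z(A)]\le\frac{3\gamma I_A}2+\frac{2a\sqrt M}\gamma.
\end{equation}
Take an optimal committee, remove its members in $B$, and pad it to a set $O\subseteq C'$ of size $k$. It still covers every residual task that it covered before, so $I_O\ge\OPT_k-a$. By the choice of $B''$, we have $\E[\omega z(B'')]\ge\E[\omega z(O)]-a$. Applying \eqref{eq:linear} to both sets gives
\begin{equation}\label{eq:incidence}
I_{B''}\ge\OPT_k/3-4a\sqrt M/\gamma^2.
\end{equation}

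\textbf{Step 5: one of the three committees is good.}
Let $t:=\gamma^2\OPT_k/(24\sqrt M)$. If $a\le t$, then \eqref{eq:incidence} gives $I_{B''}\ge\OPT_k/6$. By Cauchy-Schwarz and \eqref{eq:key},
\[
v(B'')\ge\frac{I_{B''}^2}{\E[N_{B''}^2;\res]}\ge\frac{\gamma^2I_{B''}^2}{Mt+2I_{B''}}\ge\frac{\gamma^2\OPT_k}{1.5\sqrt M+12}\ge t.
\]
The third inequality uses that $I\mapsto I^2/(Mt+2I)$ is increasing. So, whether or not $a\le t$,
\[
v(B)+\E\min\{r(u),1\}+v(B'')\ge t-k\delta.
\]
The committee $B'$ solves $u$ with probability at least $1-e^{-r(u)}\ge(1-1/e)\min\{r(u),1\}$. Since $(1-1/e)/3>1/5$, the output has expected coverage at least $t/5-k\delta$. Allowing for the failure probability $\eps/2$ gives ratio $120\sqrt M/\gamma^2$ with slack $\eps$. \qed

\subsection{The lower bound}

\paragraph{Proof of Theorem~\ref{thm:pairwise-lower}}
Constants in this proof may depend on $\lambda$. Put $d:=\lceil\log(kT)\rceil$. We may assume that $d^2\le c_0\sqrt k$ for a small constant $c_0$ of our choice, since otherwise the claimed bound exceeds one for large $K_\lambda$. In particular, $k$ is large.

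Let $P_x$ now be the distribution under which every expert is independently correct with probability $x$. For $O\subseteq C$ with $|O|=k$, let $P_x^O$ be the same, except that members of $O$ have probability $x+1/k$. By symmetry, the ranking under $P_x$ has the uniform distribution $\mathsf U$, for every $x$. Let $H(x)$ be the distribution of the ranking under $P_x^O$.

\textbf{Step 1: $H$ is bounded on a fixed complex disc.}
An expert that is correct with probability $x$ has score distribution function $f_x(t)=(1-x)t+xt^\lambda$. Applying $f_x$ to all scores leaves the ranking unchanged. The transformed scores are independent. They are uniform on $[0,1]$ outside $O$, and have density $1+h_x(y)/k$ inside $O$, where
\[
h_x(y):=\frac{\lambda t^{\lambda-1}-1}{1+x(\lambda t^{\lambda-1}-1)},\qquad t=f_x^{-1}(y).
\]
For $y\in(0,1]$, substitute $t=yr$. The equation $f_x(t)=y$ becomes
\[
r=1+x\big(r-y^{\lambda-1}r^\lambda\big).
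\]
There is a constant $x_*\in(0,1]$ such that, for all complex $|x|\le x_*$ and all $y$, the right side maps the disc $|r-1|\le1/2$ into itself with Lipschitz constant at most $1/2$. Its fixed point is a uniform limit of analytic functions of $x$, and so is analytic. For real $x\ge0$ the fixed point is real and gives $f_x^{-1}(y)$. After decreasing $x_*$, the function $h_x(y)$ is therefore analytic in $|x|<x_*$ and bounded there by a constant $b$, uniformly in $y$.

For such complex $x$, define $H(x)$ as the image of the measure $\prod_{c\in O}(1+h_x(y_c)/k)\,dy$ on $[0,1]^m$ under the map to rankings. This extends $H$ analytically, with $\|H(x)\|_1\le e^b$. Put $\bar x:=x_*/10$ and $x_j:=\bar xj^2/d^2$. Lemma~\ref{lem:extrapolate} gives
\begin{equation}\label{eq:rank}
\Big\|H(0)-\sum_jw_jH(x_j)\Big\|_1\le5e^{b-2d}.
\end{equation}

\textbf{Step 2: one additional solver barely changes an easy task.}
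Fix $j$ and put $\mu:=kx_j$. Then $\mu\le k/10$, and $\mu\ge324d$ if $c_0$ is small enough. The likelihood ratio $\Lambda:=P^O_{x_j}(u)/P_{x_j}(u)$ satisfies
\[
\log\Lambda=N_O\log\Big(1+\frac1\mu\Big)+(k-N_O)\log\Big(1-\frac1{k-\mu}\Big).
\]
Consider the event $|N_O-\mu|\le7\sqrt{d\mu}$. On this event, the inequality $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$ gives
\[
|\log\Lambda|\le\frac{2|N_O-\mu|+4}\mu\le18\sqrt{d/\mu}\le1.
\]
Hence $|w_j(\Lambda-1)|\le a_j:=72\sqrt{d/\mu}$ there. The mean of $N_O$ is $\mu$ under $P_{x_j}$ and $\mu+1$ under $P^O_{x_j}$. By Chernoff's bound, the event fails with probability at most $2e^{-2d}$ under either distribution. The signed measure
\[
\sigma_j:=a_jP_{x_j}-w_j\big(P^O_{x_j}-P_{x_j}\big)
\]
thus has total mass $a_j$, and its negative part $\sigma_j^-$ has mass at most $8e^{-2d}$.

\textbf{Step 3: the instances.}
Let $a:=\sum_ja_j$, and let $\eta$ be the total mass of the $\sigma_j^-$. Using $\sum_{j\le d}1/j\le2\sqrt d$, we have
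\[
a\le\frac{144\,d^2}{\sqrt{k\bar x}}\qquad\text{and}\qquad\eta\le8de^{-2d}\le\frac3{kT}.
\]
Both are at most $1/2$ if $c_0$ is small enough. With $\sigma_j^+=\sigma_j+\sigma_j^-$, define the probability distribution
\[
D_O:=\frac{P_0^O+\sum_j\sigma_j^+}{1+a+\eta}.
\]
Its coverage function $v_O$ satisfies $v_O(O)\ge(1-1/e)/2>1/4$. For every $S$, it also satisfies $v_O(S)\le|S\cap O|/k+a+\eta$.

\textbf{Step 4: the rankings conceal $O$.}
Since $\sum_jw_j=1$, the signed measure $P_0^O+\sum_j\sigma_j$ induces on rankings the signed measure
\[
(1+a)\,\mathsf U+H(0)-\sum_jw_jH(x_j).
\]
By \eqref{eq:rank}, the law of the ranking under $D_O$ is within $5e^{b-2d}+2\eta=O(1/(kT))$ of $\mathsf U$ in $\ell_1$. The $T$ observed rankings are therefore within total variation distance $O(1/k)$ of independent uniform rankings.

Choose $O$ uniformly at random. On uniform rankings, the algorithm's output is independent of $O$, so $\E|\widehat S\cap O|/k\le s/m$. On average over $O$, and hence for some $O$,
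\[
\E_{D_O}v_O(\widehat S)\le\frac sm+a+\eta+O(1/k)\le\frac sm+K_\lambda\frac{\log^2(kT)}{\sqrt k}.
\]
This completes the proof. \qed

\end{document}
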